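# STRONG DISCRETE APPROXIMATIONS OF DIFFERENTIAL INCLUSIONS WITH TRANSVERSAL JUMPS OR SOBOLEV DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mordukhovich proved that Euler polygons approximate in $W^{1,2}$ every solution of a differential inclusion in a Banach space if the right-hand side is bounded, compact-valued, Lipschitzian in the state and a.e. continuous in time. We drop compactness and replace Lipschitz continuity by a directional Osgood condition that permits dense sets of transversal jumps. Under this condition and a bounded-velocity assumption, a solution is approximable in $W^{1,p}$, $p<\infty$, along all sequences of grids with vanishing mesh if and only if the right-hand side is a.e. inner semicontinuous in time along it. For bounded mappings of bounded directional variation we obtain two-sided error estimates. In $\mathbb R^n$ we also treat bounded inclusions generated by $W^{1,1}$ selections with a common gradient majorant and mild time regularity. Strong approximation then holds in probability for every random solution of bounded compression. This last result fails for $BV$ data.

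**Keywords:** differential inclusions, Banach spaces, discrete approximations, strong convergence, directional variation, Osgood condition, Sobolev vector fields.

**Mathematics Subject Classifications (2020):** 34A60, 34A36, 34G25, 49M25, 65L20.

## 1 Introduction

This paper concerns the approximation of solutions to nonconvex differential inclusions, together with their velocities, by the explicit Euler scheme. Convergence of the velocities allows one to pass to the limit in nonconvex variational problems. The basic result is due to Mordukhovich, in finite dimensions [14] and in Banach spaces [15, Theorem 3.1]. It requires a bounded, compact-valued right-hand side that is Lipschitzian in the state and a.e. Hausdorff continuous in time.

Later extensions use one-sided conditions. Donchev, Farkhi and Mordukhovich [9] obtained strong approximation in Hilbert spaces under a modified one-sided Lipschitz condition, and Mordukhovich and Tian [16] studied the implicit scheme. Both papers retain continuity in the state. Donchev [8] allowed discontinuous one-sided Lipschitz mappings, but approximated only the trajectories of a convexified inclusion.

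We prove results of three kinds, none of which needs continuity in the state or a one-sided estimate.

**(a)** In any Banach space, under the bounded-velocity and directional Osgood assumptions (A1) and (A2) below, we give a necessary and sufficient condition for strong approximation on arbitrary grids (Theorem 3.1). This contains [15, Theorem 3.1]. Neither the Osgood condition nor the strict transversality in (A2) can be dropped.

**(b)** For bounded mappings of bounded directional variation, the $W^{1,1}$ error is comparable, up to a term of the order of the mesh, to the error of approximating the velocity by step functions. If the values are closed, every polygon is also first-order close to a solution (Theorem 4.1).

**(c)** In $\mathbb R^n$, under the Sobolev selection assumption (S), a random solution of bounded compression is strongly approximable in probability (Theorem 5.2). No divergence bound is imposed. In this generality $W^{1,1}$ cannot be replaced by $BV$ (Theorem 6.1).

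Our assumptions neither imply nor follow from the one-sided ones of [9, 16].

Several ideas come from earlier work. The projection algorithm is that of [14, 15], and estimates by moduli of the data go back to [10]. Directional variation and its monotone variation function were used by Bressan [3] to prove uniqueness for discontinuous equations in $\mathbb R^n$. Uniqueness conditions of Osgood and Kamke type are classical, also for inclusions [17]. Part (c) belongs to the circle of the DiPerna–Lions theory [7, 1] and uses maximal functions as Crippa and De Lellis do [6]. Euler-type schemes for single-valued DiPerna–Lions flows were studied in [5, 13, 18]. The estimates of [5, 18] assume divergence bounds and, for Sobolev exponents at most $n$, regularize the field.

## 2 Discrete Approximations and Standing Assumptions

Let $X$ be a Banach space with closed unit ball $\mathbb B$, let $T=[a,b]$, and let $F:X\times T\rightrightarrows X$. An *arc* is a mapping $x(t)=x(a)+\int_a^t\dot x(s)\,ds$ with $\dot x$ Bochner integrable. A *solution* is an arc satisfying
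$$\dot x(t)\in F(x(t),t)\quad\text{a.e. }t\in T.\tag{2.1}$$
A *grid* $\Delta$ is a partition $a=t_0<\dots<t_N=b$ with steps $h_j=t_{j+1}-t_j$ and mesh $|\Delta|=\max h_j$.

**Definition 2.1 (polygons and approximation error).** A *polygon* on $\Delta$ is an arc $x$ that has a constant velocity $v_j\in F(x(t_j),t_j)$ on each cell $[t_j,t_{j+1})$. For an arc $\bar x$ put
$$E_p(\bar x,\Delta):=\inf\big\{\|\dot x-\dot{\bar x}\|_{L^p}:\ x\text{ is a polygon on }\Delta,\ x(a)=\bar x(a)\big\}.$$

Thus $E_p\to0$ means approximation in $W^{1,p}$ with the exact initial point. We write $w_j$ for the mean of $\dot{\bar x}$ over the $j$th cell and $w_\Delta$ for the resulting step function. Averaging is a contraction in $L^1$ and continuous functions are dense there, so $w_\Delta\to\dot{\bar x}$ in $L^1$ as $|\Delta|\to0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dr/\omega(r)=\infty$. For nonempty sets we use the truncated distance
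$$d_M(A,B):=\sup_{\|v\|\le M}|\operatorname{dist}(v;A)-\operatorname{dist}(v;B)|\le\operatorname{haus}(A,B).$$

**Definition 2.2 (clocks).** Given $K>0$, write $(x,s)\preceq(y,t)$ if $\|y-x\|\le K(t-s)$. A *clock* is a real function on a subset of $X\times T$ that is nondecreasing for this order. It need not be continuous.

The following assumptions refer to a given solution $\bar x$.

**(A1)** There are $M>0$ and an open set $U\supset\bar x(T)$ such that $\|\dot{\bar x}(t)\|\le M$ a.e. and $F(x,t)\cap M\mathbb B\neq\emptyset$ on $U\times T$.

**(A2)** There are $K>M$, a clock $V$ on $U\times T$, an Osgood modulus $\omega$, and a function $\kappa:U\to[0,\infty]$ with $\kappa(\bar x(\cdot))$ summable, such that
$$d_M(F(x,t),F(y,t))\le\kappa(x)\,\omega(\|x-y\|)+\omega\big(V(Q)-V(P)\big)\tag{2.2}$$
whenever $x\neq y$ are in $U$, $P,Q\in U\times T$, and $P\preceq(x,t),(y,t)\preceq Q$.

**(A3)** For a.e. $t\in T$ one has $\lim_{s\to t}\operatorname{dist}(\dot{\bar x}(t);F(\bar x(t),s))=0$.

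The values of $F$ need not be closed or bounded. The hypotheses of [15, Theorem 3.1] imply (A1)–(A3), with $V=0$, $\omega(r)=r$ and $\kappa$ constant.

We shall repeatedly use two facts about an $M$-Lipschitz curve $x$ when $K>M$. First, every clock is nondecreasing along its graph, and so has at most countably many discontinuities there. Second, if $\sigma<t<\sigma'$, then
$$\{P:\ (x(\sigma),\sigma)\preceq P\preceq(x(\sigma'),\sigma')\}\ \text{ is a neighborhood of }(x(t),t).\tag{2.3}$$

Following [3], define the *directional variation*
$$\operatorname{var}_KF:=\sup\Big\{\sum_{l=1}^m\operatorname{haus}(F(P_{l-1}),F(P_l)):\ P_0\preceq\dots\preceq P_m\text{ in }X\times T\Big\}.$$

**Proposition 2.3 (bounded directional variation).** *Let $F$ have nonempty values in $M\mathbb B$, and let $\operatorname{var}_KF<\infty$ for some $K>M$. Then there is a clock $V$ with $0\le V\le\operatorname{var}_KF$ and*
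$$\operatorname{haus}(F(R),F(R'))\le V(Q)-V(P)\quad\text{whenever }P\preceq R,R'\preceq Q.\tag{2.4}$$
*Moreover, $F$ is Hausdorff continuous at all but countably many points of the graph of any $M$-Lipschitz curve. In particular, (A1)–(A3) hold for every solution.*

**Proof.** Let $V(P)$ be the above supremum restricted to chains ending at $P$. Then $\operatorname{haus}(F(P),F(Q))\le V(Q)-V(P)$ for $P\preceq Q$. Hence the left side of (2.4) is bounded both by $V(R)+V(R')-2V(P)$ and by $2V(Q)-V(R)-V(R')$. Averaging these bounds gives (2.4). The continuity assertion follows from (2.3) and (2.4). △

For example, let $\psi:\mathbb R\to[0,1]$ be increasing with a jump at every rational, and let $\emptyset\ne A\subset M\mathbb B$. Then $F(x,t)=\psi(t-\|x\|/K)A$ has $\operatorname{var}_KF\le M$. If $A=\{u,-u\}$ with $u\ne0$, the mapping $F(\cdot,t)$ jumps across a dense family of spheres and is not one-sided Lipschitzian.

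## 3 Strong Approximation of Solutions in Banach Spaces

**Theorem 3.1 (criterion for strong approximation).** *Let $X$ be any Banach space, and let $\bar x$ be a solution of (2.1) satisfying (A1) and (A2). The following are equivalent:*

*(i) condition (A3) holds;*

*(ii) $E_p(\bar x,\Delta)\to0$ as $|\Delta|\to0$, for every $p\in[1,\infty)$;*

*(iii) $E_1(\bar x,\Delta)\to0$ as $|\Delta|\to0$.*

*The limits are taken over all grids, uniform or not.*

**Proof.** Put $W(t):=V(\bar x(t),t)$ and $k(t):=\kappa(\bar x(t))$. Fix $r_0>0$ with $\bar x(T)+r_0\mathbb B\subset U$. Clearly (ii) implies (iii). Steps 1–4 show that (i) implies (ii), and Step 5 shows that (iii) implies (i).

*Step 1: the algorithm.* Let $\gamma:=(K-M)/2$ and $c:=\max\{1,2M/\gamma\}$. Starting from $x_0=\bar x(a)$, define $x_{j+1}=x_j+h_jv_j$ as follows. If $x_j\in U$, put $\delta_j:=\operatorname{dist}(w_j;F(x_j,t_j))+|\Delta|$.

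- If $x_j\in U$ and $\delta_j\le\gamma$, choose $v_j\in F(x_j,t_j)$ with $\|v_j-w_j\|\le\delta_j$.
- If $x_j\in U$ and $\delta_j>\gamma$, choose any $v_j\in F(x_j,t_j)\cap M\mathbb B$.
- If $x_j\notin U$, put $v_j=w_j$. We shall see that this case does not occur on fine grids.

Then
$$\|v_j\|\le K-\gamma\ \text{ for all }j,\qquad\|v_j-w_j\|\le c\,\delta_j\ \text{ if }x_j\in U.\tag{3.1}$$

Take grids $\Delta_\nu$ with $|\Delta_\nu|\to0$, and let $x^\nu$ be the resulting piecewise linear arcs. It suffices to prove convergence along a subsequence. The scalar functions
$$e_\nu(t):=\max_{s\le t}\|x^\nu(s)-\bar x(s)\|$$
are equi-Lipschitz. We may therefore assume that they converge uniformly to a continuous nondecreasing function $e$ with $e(a)=0$, and that $w_{\Delta_\nu}\to\dot{\bar x}$ a.e. Put $\varphi(t):=\limsup_\nu\|\dot x^\nu(t)-\dot{\bar x}(t)\|$. Fatou's lemma for bounded functions gives
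$$e(t'')-e(t')\le\int_{t'}^{t''}\varphi(t)\,dt\qquad(t'\le t'').\tag{3.2}$$

*Step 2: a pointwise estimate.* We claim that for a.e. $t$ with $e(t)<r_0$,
$$\varphi(t)\le c\,k(t)\,\omega(e(t))+c\,\omega\big(W(\sigma')-W(\sigma)\big)\tag{3.3}$$
for all $\sigma,\sigma'\in T$ such that
$$e(\sigma)<\gamma(t-\sigma),\qquad e(t)<\gamma(\sigma'-t).\tag{3.4}$$
Let $s=s_\nu$ be the left endpoint of the cell containing $t$, and let $y=x^\nu(s)$. Then $s\to t$ and $\limsup\|y-\bar x(t)\|\le e(t)$, so $y\in U$ for large $\nu$. By (3.1) and (3.4), for large $\nu$,
$$\|y-\bar x(\sigma)\|\le(K-\gamma)(s-\sigma)+e_\nu(\sigma)\le K(s-\sigma),$$
$$\|\bar x(\sigma')-y\|\le M(\sigma'-s)+e_\nu(t)\le K(\sigma'-s).$$
Thus $(y,s)$ lies between $P=(\bar x(\sigma),\sigma)$ and $Q=(\bar x(\sigma'),\sigma')$. So does $(\bar x(t),s)$, by (2.3). Now (2.2) yields
$$\operatorname{dist}(\dot{\bar x}(t);F(y,s))\le\operatorname{dist}(\dot{\bar x}(t);F(\bar x(t),s))+k(t)\,\omega(\|y-\bar x(t)\|)+\omega\big(W(\sigma')-W(\sigma)\big).$$
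The first term on the right tends to zero by (A3). Together with (3.1) and $w_{\Delta_\nu}(t)\to\dot{\bar x}(t)$, this proves (3.3).

*Step 3: the function $e$ vanishes.* Suppose not, and let $\tau<b$ be its last zero. Put $\widetilde W(t):=W(t)$ for $t>\tau$ and $\widetilde W(t):=W(\tau+)$ for all real $t\le\tau$. This function is continuous at $\tau$, even if $W$ is not.

For large $i$ let $r_i:=2^{-i}$ and $\lambda_i:=r_i/\gamma$, and let $\tau_i$ be the first time at which $e=r_i$. Then $\tau_i\downarrow\tau$, and $e<r_i$ on $I_i:=(\tau_{i+1},\tau_i)$.

For $t\in I_i$ take $\sigma'=t+\lambda_i$. Take $\sigma=t-\lambda_i$ if this number exceeds $\tau$, and otherwise take $\sigma>\tau$ sufficiently close to $\tau$. In both cases (3.4) holds. Hence (3.2) and (3.3) give
$$\frac{r_i}2\le c\,\omega(r_i)\int_{I_i}k\,dt+c\int_{I_i}\omega\big(\widetilde W(t+\lambda_i)-\widetilde W(t-\lambda_i)\big)\,dt.\tag{3.5}$$
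The points within distance $\lambda_i$ of the ends of $I_i$ contribute to the last term at most
$$2c\lambda_i\,\omega\big(\widetilde W(\tau_i+\lambda_i)-\widetilde W(\tau)\big),$$
which is at most $r_i/4$ for large $i$. On the remaining part $J_i$ of $I_i$, monotonicity of $W$ gives
$$\int_{J_i}\big(W(t+\lambda_i)-W(t-\lambda_i)\big)\,dt\le2\lambda_i\big(W(\tau_i)-W(\tau_{i+1})\big).$$
By concavity, $\omega(z)\le\omega(r_i)(1+z/r_i)$ for all $z\ge0$. Therefore (3.5) implies
$$\frac{r_i}{4c\,\omega(r_i)}\le\int_{I_i}(k+1)\,dt+\frac2\gamma\big(W(\tau_i)-W(\tau_{i+1})\big).$$
The right sides have a finite sum. The left sides do not, because $r_i/\omega(r_i)\ge\int_{r_i}^{2r_i}dr/\omega(r)$. This contradiction shows that $e\equiv0$.

*Step 4: convergence of velocities.* For large $\nu$ all nodes lie in $U$, so $x^\nu$ is a polygon. Condition (3.4) now holds for all $\sigma<t<\sigma'$. Letting $\sigma,\sigma'\to t$ in (3.3) at continuity points of $W$, we get $\varphi=0$ a.e. Dominated convergence gives (ii).

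*Step 5: necessity of (A3).* By (2.2) and (2.3), for a.e. $t$ we have $d_M(F(\bar x(t),s),F(y,s))\to0$ as $(y,s)\to(\bar x(t),t)$.

Suppose that (A3) fails. By countable subadditivity there are $\delta,\rho>0$ and a set $A\subset(a,b)$ of outer measure $\alpha>0$ with the following property. Each $t\in A$ is a Lebesgue point of $\dot{\bar x}$, and there are times $s$ arbitrarily close to $t$ with
$$\operatorname{dist}(\dot{\bar x}(t);F(y,s))\ge\delta\quad\text{whenever }\|y-\bar x(t)\|\le\rho.\tag{3.6}$$

Fix $0<\eta\le\rho/(2M)$. For $t\in A$ and each sufficiently small $l\le\eta$, choose such an $s$ with $|s-t|<l$. Since $t$ is a Lebesgue point, for small $l$ the mean of $\|\dot{\bar x}-\dot{\bar x}(t)\|$ over $[s,s+l]$ is at most $\delta/2$.

The corresponding intervals $[t-2l,t+2l]\subset T$ form a Vitali cover of $A$. Select finitely many disjoint ones of total length at least $\alpha/2$. Their subintervals $[s,s+l]$ have total length at least $\alpha/8$. Complete them to a grid $\Delta$ with $|\Delta|\le\eta$ in which they are cells.

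Let $x$ be a polygon on $\Delta$ with $x(a)=\bar x(a)$ and $\|\dot x-\dot{\bar x}\|_{L^1}\le\rho/2$. On each selected cell we have $\|x(s)-\bar x(t)\|\le\rho$. By (3.6), the mean of $\|\dot x-\dot{\bar x}\|$ over that cell is at least $\delta/2$. Hence
$$E_1(\bar x,\Delta)\ge\min\{\rho/2,\ \alpha\delta/16\}.$$
Since $\eta$ is arbitrarily small, (iii) fails. △

**Remark 3.2 (sharpness of the assumptions).** Two variants of Peano's classical example show that the requirements in (A2) are sharp. Let $X=\mathbb R$, $T=[0,1]$ and $F=\{f\}$.

If $\omega$ is any modulus that is not Osgood, take $f(x)=\omega(\min\{|x|,1\})$. Then (2.2) holds with $\kappa=1$ and $V=0$. The polygons starting at $0$ vanish identically, whereas $\int_0^{\bar x(t)}dx/f(x)=t$ defines a nonzero solution.

Next take $K=M=1$, $V(x,t)=\min\{1,\sqrt{(t-x)^+}\}$ and $f=1-V$. Then $V$ is a clock, and (2.2) holds with $\kappa=0$ and $\omega(r)=r$. Every polygon starting at $0$ equals $t$, whereas $\bar x(t)=t-t^2/4$ is a solution.

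In both examples (A1) and (A3) hold.

## 4 Error Estimates under Bounded Directional Variation

The next result extends the estimates of [15, Remark 3.2] to discontinuous mappings and adds an estimate in the reverse direction.

**Theorem 4.1 (two-sided estimates).** *Let $X$ be any Banach space, and let $F$ satisfy the assumptions of Proposition 2.3. There is a constant $C$, depending only on $M$, $K$, $b-a$ and $\operatorname{var}_KF$, such that the following hold for every grid $\Delta$.*

*(i) Every solution $\bar x$ satisfies*
$$\tfrac12\|w_\Delta-\dot{\bar x}\|_{L^1}\le E_1(\bar x,\Delta)\le C\big(|\Delta|+\|w_\Delta-\dot{\bar x}\|_{L^1}\big).$$
*In particular, $E_1(\bar x,\Delta)=O(|\Delta|)$ if $\dot{\bar x}$ has bounded variation.*

*(ii) If $F$ has closed values, then for every polygon $x$ on $\Delta$ there is a solution $\bar x$ with $\bar x(a)=x(a)$ and $\|\dot x-\dot{\bar x}\|_{L^1}\le C|\Delta|$.*

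**Proof.** For any step function $v$ on $\Delta$ we have $\|w_\Delta-v\|_{L^1}\le\|\dot{\bar x}-v\|_{L^1}$. This gives the lower bound in (i).

For the upper bound we prove more. Let $\bar x$ be any arc with $\|\dot{\bar x}\|\le M$ and $\operatorname{dist}(\dot{\bar x}(t);F(\bar x(t),t))\le\delta(t)$ a.e., where $\delta$ is summable. We claim that
$$E_1(\bar x,\Delta)\le C\big(|\Delta|+\|w_\Delta-\dot{\bar x}\|_{L^1}+\|\delta\|_{L^1}\big).\tag{4.1}$$

Build a polygon $x$ from $\bar x(a)$ with $\|v_j-w_j\|\le\operatorname{dist}(w_j;F(x(t_j),t_j))+|\Delta|$. With $V$ from Proposition 2.3, put $W(t):=V(\bar x(t),t)$, $\gamma:=K-M$, and
$$L(t):=|\Delta|+\frac1\gamma\int_a^t\|\dot x-\dot{\bar x}\|\,ds,\qquad z:=|\Delta|+2\|w_\Delta-\dot{\bar x}\|+\delta.$$
Let $t$ be in the $j$th cell, and let $\sigma,\sigma'\in T$ satisfy $t-\sigma\ge L(\sigma)$ and $\sigma'-t\ge L(t)$. Then
$$\|x(\sigma)-\bar x(\sigma)\|\le\gamma(t_j-\sigma),\qquad\|x(t_j)-\bar x(t_j)\|\le\gamma(\sigma'-t_j).$$
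Both arcs are $M$-Lipschitz, so $(x(t_j),t_j)$ and $(\bar x(t),t)$ lie between $(\bar x(\sigma),\sigma)$ and $(\bar x(\sigma'),\sigma')$. By (2.4), for a.e. $t$ and all such $\sigma,\sigma'$,
$$\|\dot x(t)-\dot{\bar x}(t)\|\le z(t)+W(\sigma')-W(\sigma).\tag{4.2}$$

Cut $T$ at the times when $W$ crosses a positive multiple of $\gamma/4$. This gives at most $1+4\operatorname{var}_KF/\gamma$ intervals $[\alpha,\beta]$, each with $W(\beta-)-W(\alpha+)\le\gamma/4$. Fix one of them. Put $\alpha':=\min\{\beta,\alpha+2L(\alpha)\}$, and let $\beta'$ be the first $t\in[\alpha',\beta]$ with $t+2L(t)\ge\beta$. Since $L$ is $2M/\gamma$-Lipschitz,
$$L(\alpha')\le A\,L(\alpha),\qquad L(\beta)\le A\,L(\beta'),\qquad A:=1+4M/\gamma.$$

Suppose that $\beta'>\alpha'$, and put $\lambda:=L(\beta')$, so that $\beta'+2\lambda=\beta$. For $t\in(\alpha',\beta')$ use (4.2) with $\sigma'=t+\lambda$. Take $\sigma=t-\lambda$ if this exceeds $\alpha$, and otherwise take $\sigma$ slightly larger than $\alpha$. Extend $W|_{(\alpha,\beta)}$ to a function $\widetilde W$ on $\mathbb R$ by the constants $W(\alpha+)$ and $W(\beta-)$. Then
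$$W(\sigma')-W(\sigma)\le\widetilde W(t+\lambda)-\widetilde W(t-\lambda),$$
and the integral of the right side over $\mathbb R$ is at most $\lambda\gamma/2$. Integrating (4.2) gives
$$\lambda\le L(\alpha')+\|z\|_{L^1}/\gamma+\lambda/2.$$
Consequently $L(\beta)\le2A^2L(\alpha)+2A\|z\|_{L^1}/\gamma$, and this is also true when $\beta'=\alpha'$. Iterating over the intervals proves (4.1), and hence (i).

For (ii) we use successive approximations in the manner of Filippov [12]. Put $x^0:=x$. By (2.4), its defect on the $j$th cell is at most $V(x(t_{j+1}),t_{j+1})-V(x(t_j),t_j)$. Thus we may take $\|\delta\|_{L^1}\le|\Delta|\operatorname{var}_KF$. Apply (4.1) to $x^0$ on the bisected grid, where the averaging error vanishes, and repeat. We obtain polygons $x^m$ starting at $x(a)$ with
$$\|\dot x^{m+1}-\dot x^m\|_{L^1}\le C'2^{-m}|\Delta|.$$
They converge uniformly to an arc $\bar x$, and their velocities converge in $L^1$ and a.e. By Proposition 2.3, $F$ is Hausdorff continuous at $(\bar x(t),t)$ for a.e. $t$. Since its values are closed, $\bar x$ is a solution. Summing the last estimate proves (ii). △

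**Remark 4.2 (value convergence).** Let $F$ be as in Theorem 4.1(ii). Let a functional $J$ be uniformly continuous in the $W^{1,1}$ norm on the arcs with $x(a)=x_0$ and $\|\dot x\|\le M$. Bolza functionals with Lipschitzian data are examples. By (i) and (ii), the infimum of $J$ over polygons starting at $x_0$ converges, as $|\Delta|\to0$, to its infimum over solutions starting at $x_0$. No compactness or geometric property of $X$ is needed for such free-endpoint problems.

## 5 Strong Approximation for Inclusions with Sobolev Data

Now let $X=\mathbb R^n$. We write $|A|$ for Lebesgue measure, $\operatorname{avg}_B$ for the mean over $B$, and $\mathcal M$ for the Hardy–Littlewood maximal operator. Standard facts on Sobolev and $BV$ functions can be found in [11].

**(S)** The values of $F$ lie in $M\mathbb B$, and there are Borel functions $f_i:\mathbb R^n\times T\to\mathbb R^n$, $i\in\mathbb N$, and $g:\mathbb R^n\times T\to[0,\infty)$ such that:

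- $\{f_i(x,t):i\in\mathbb N\}$ is a dense subset of $F(x,t)$ for all $(x,t)$;
- for all $i$ and $t$, $f_i(\cdot,t)\in W^{1,1}_{\rm loc}$ and $\|\nabla_xf_i(\cdot,t)\|\le g(\cdot,t)$ a.e., in the operator norm;
- the maps $t\mapsto f_i(\cdot,t)$ and $t\mapsto g(\cdot,t)$ are bounded and a.e. continuous from $T$ into $L^1_{\rm loc}$.

For a control system $\dot x=f(x,u,t)$ that is continuous in $u$, one takes $f_i=f(\cdot,u_i,\cdot)$ with $\{u_i\}$ dense in the control set. No convexity is involved.

The equation $\dot x=\sqrt{\min\{|x|,1\}}$ shows that, under (S), some solutions may fail to be approximable. We measure the exceptional solutions by the following standard notion (compare the test plans of [2]).

**Definition 5.1 (random solutions).** A *random solution of bounded compression* is a Borel probability measure $\Pi$ on $W^{1,1}(T;\mathbb R^n)$, concentrated on solutions of (2.1), such that
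$$\Pi\{x:\ x(t)\in A\}\le C_\Pi|A|$$
for some constant $C_\Pi$, all $t\in T$ and all Borel sets $A$.

The trajectories may cross, branch and use unrelated controls, so $\Pi$ need not come from a flow.

**Theorem 5.2 (strong approximation in probability).** *Assume (S), and let $\Pi$ be a random solution of bounded compression, with outer measure $\Pi^*$. Then for all $p\in[1,\infty)$ and $\varepsilon>0$,*
$$\Pi^*\{\bar x:\ E_p(\bar x,\Delta)>\varepsilon\}\to0\quad\text{as }|\Delta|\to0.$$

An Euler step may collapse sets of positive measure. Part (ii) of the next lemma restores a compression bound at the cost of discarding a little mass.

**Lemma 5.3 (one Euler step).** *Let $u\in W^{1,1}_{\rm loc}(\mathbb R^n;\mathbb R^n)$ be Borel, with $\|\nabla u\|\le k+q$ a.e., where $k\ge0$ is a constant and $q\ge0$ is locally summable.*

*(i) If $z$ is a Lebesgue point of $u$, then*
$$\operatorname{avg}_{y\in B(z,r)}\big(|u(y)-u(z)|-k|y-z|\big)^+\le\int_0^r\operatorname{avg}_{B(z,s)}q\ ds.$$

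*(ii) Let $B=B(z,r)$ be any ball and $B'=B(z,r/3)$. If $h>0$ and $hk\le2^{-n-3}$, there is a Borel function $\chi:B'\to[0,1]$ such that*
$$\int_{B'}(1-\chi)\le C_nh\int_Bq,\qquad\int_{B'}\chi(y)\,\psi(y+hu(y))\,dy\le e^{2nhk}\int_{\mathbb R^n}\psi$$
*for all Borel functions $\psi\ge0$.*

**Proof.** For smooth $u$, $y\in B(z,r)$ and $0<\lambda<1$,
$$\big(|u(y)-u(z+\lambda(y-z))|-k|y-z|\big)^+\le r\int_\lambda^1(\|\nabla u\|-k)^+(z+s(y-z))\,ds.$$
Average over $y$, extend the result to $W^{1,1}$ by density, and let $\lambda\to0$. This proves (i).

For (ii), let $G$ be the set of Lebesgue points $y\in B'$ of $u$ at which both $hq(y)$ and $h\mathcal M(q1_B)(y)$ are at most $2^{-n-3}$, with $q$ taken Borel. The weak-type maximal inequality gives $|B'\setminus G|\le C_nh\int_Bq$.

Let $x,y\in G$ and $d=|x-y|>0$. The balls $B(x,d)$ and $B(y,d)$ lie in $B$. Applying (i) with $(0,k+q)$ in place of $(k,q)$ gives
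$$\operatorname{avg}_{B(x,d)}|u-u(x)|\le2^{-n-2}d/h,$$
and similarly at $y$. Both balls contain $B((x+y)/2,d/2)$. Averaging over this smaller ball yields $h|u(x)-u(y)|\le d/2$.

Thus $y\mapsto y+hu(y)$ is Lipschitzian and injective on $G$. Its approximate differential is $I+h\nabla u$ a.e., and a.e. on $G$
$$|\det(I+h\nabla u)|\ge(1-hk-hq)^n\ge(1-hk)^n(1-2hq)^n\ge e^{-2nhk}(1-2hq)^n.$$
Put $\chi:=(1-2hq)^n1_G$. The second required inequality follows from the area formula. The first follows since $1-\chi\le2nhq$ on $G$. △

**Proof of Theorem 5.2.** All velocities are bounded by $M$, so it suffices to treat $p=1$.

*Step 1: regular solutions.* For a solution $\bar x$ put $k(t):=g(\bar x(t),t)$ and
$$\Lambda:=\int_Tk\,dt,\qquad\theta(r):=\int_T\operatorname{avg}_{B(\bar x(t),r)}|g(\cdot,t)-k(t)|\,dt,\qquad\Theta(r):=\theta(r)+\frac1r\int_0^r\theta(s)\,ds.$$
Call $\bar x$ *regular* if $\Lambda<\infty$, if $\liminf_{r\to0}\Theta(r)=0$, and if for a.e. $t$ the point $\bar x(t)$ is a Lebesgue point of every $f_i(\cdot,t)$.

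We show that $\Pi$-a.e. solution is regular. It is enough to consider the restriction of $\Pi$ to the arcs contained in a fixed ball $D$. The first and third properties follow from bounded compression and Fubini's theorem. Moreover,
$$\int\theta(r)\,d\Pi\le C_\Pi\int_T\operatorname{avg}_{|z|<r}\|g(\cdot+z,t)-g(\cdot,t)\|_{L^1(D)}\,dt\to0\quad\text{as }r\to0.$$
Hence $\int\Theta(r)\,d\Pi\to0$, and Fatou's lemma gives the second property.

In Steps 2 and 3 we prove the following.

**Claim.** *Let $\bar x$ be regular and $\varepsilon,\eta>0$. There are arbitrarily small $\rho>0$ with this property: for every sufficiently fine grid, each point of $B(\bar x(a),\rho)$, outside a Borel set of measure at most $\eta|B(\bar x(a),\rho)|$, is the initial point of a polygon $x$ with $\|\dot x-\dot{\bar x}\|_{L^1}\le\varepsilon$.*

*Step 2: one control for all nearby initial points.* Fix $r\in(0,1)$. For a.e. $t$ let $i(t)$ be the least index with $|f_{i(t)}(\bar x(t),t)-\dot{\bar x}(t)|\le r^2$. This measurable function agrees with an integer-valued step function outside a set of arbitrarily small measure. We can therefore assign indices $i_j$ to the cells of $\Delta$ so that they agree with $i(t)$ outside a set whose measure tends to zero with $|\Delta|$.

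Let $k_j$ be the mean of $k$ over the $j$th cell, and put
$$u_j:=f_{i_j}(\cdot,t_j),\qquad B_j:=B(\bar x(t_j),r),\qquad q_j:=(g(\cdot,t_j)-k_j)^+,$$
$$d_j(y):=\big(|u_j(y)-w_j|-k_j|y-\bar x(t_j)|\big)^+.$$
By (S), the step functions of $t$ formed from $u_j$ and $g(\cdot,t_j)$ converge to $f_{i(t)}(\cdot,t)$ and $g(\cdot,t)$ in $L^1(D\times T)$ for every ball $D$. Those formed from $k_j$ and $w_j$ converge in $L^1(T)$. Therefore $\sum_jh_j\operatorname{avg}_{B_j}(q_j+d_j/r)$ converges, as $|\Delta|\to0$, to
$$\int_T\operatorname{avg}_{y\in B(\bar x(t),r)}\Big[(g(y,t)-k(t))^++\frac1r\big(|f_{i(t)}(y,t)-\dot{\bar x}(t)|-k(t)|y-\bar x(t)|\big)^+\Big]dt.$$
By Lemma 5.3(i), this limit is at most $\Theta(r)+(b-a)r$. Also $\max_jh_jk_j\to0$. Thus on all fine grids we have $h_jk_j\le2^{-n-3}$ and
$$\sum_jh_j\operatorname{avg}_{B_j}(q_j+d_j/r)\le2\big(\Theta(r)+(b-a)r\big).\tag{5.1}$$

*Step 3: most of the polygons stay close.* Put $\rho:=re^{-\Lambda}/8$. For $\xi\in B(\bar x(a),\rho)$ define
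$$y_0=\xi,\qquad y_{j+1}=y_j+h_ju_j(y_j),\qquad S_j=\sum_{l<j}h_ld_l(y_l).$$
The points $y_j$ are the nodes of a polygon $x$. Since $\bar x(t_{j+1})=\bar x(t_j)+h_jw_j$, the discrete Gronwall inequality gives $|y_j-\bar x(t_j)|\le e^\Lambda(\rho+S_j)$. Hence $S_j\le\rho$ implies $y_j\in B_j':=B(\bar x(t_j),r/3)$. If $S_N\le\rho$, then
$$\|\dot x-\dot{\bar x}\|_{L^1}\le\|w_\Delta-\dot{\bar x}\|_{L^1}+\Lambda r+\rho.\tag{5.2}$$

It remains to estimate the measure of $\{\xi:S_N>\rho\}$. Apply Lemma 5.3(ii) to $u_j,k_j,q_j,h_j,B_j$ to obtain $\chi_j$, extended by zero outside $B'_j$. Define weights on $B(\bar x(a),\rho)$ by
$$m_0:=1,\qquad m_{j+1}:=m_j\,\chi_j(y_j)\,1_{\{S_{j+1}\le\rho\}}.$$
They are nonincreasing in $j$, and $m_j=0$ unless $y_j\in B'_j$. By the lemma and induction, every Borel function $\psi\ge0$ satisfies
$$\int m_j(\xi)\,\psi(y_j(\xi))\,d\xi\le\exp\Big(2n\sum_{l<j}h_lk_l\Big)\int_{B'_j}\psi\le e^{2n\Lambda}\int_{B'_j}\psi.\tag{5.3}$$

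Suppose that $S_N(\xi)>\rho$, and let $J$ be the first index with $S_{J+1}>\rho$. Then
$$1=\sum_{j<J}m_j(1-\chi_j(y_j))+m_J,\qquad m_J\le\frac1\rho\sum_{j\le J}m_jh_jd_j(y_j).$$
Integrating in $\xi$ and using (5.3) and (5.1), we obtain
$$|\{S_N>\rho\}|\le e^{2n\Lambda}\sum_jh_j\int_{B_j}\Big(C_nq_j+\frac{d_j}\rho\Big)\le C(n,\Lambda)\big(\Theta(r)+(b-a)r\big)\,|B(\bar x(a),\rho)|.$$
By regularity there are arbitrarily small $r$ with $C(n,\Lambda)(\Theta(r)+(b-a)r)\le\eta$ and $(\Lambda+1)r<\varepsilon$. In view of (5.2), the Claim follows.

*Step 4: recovering the exact initial points.* By inner regularity, there is a compact set of regular solutions whose $\Pi$-measure is arbitrarily close to one. It is a finite union of compact sets $\mathcal K$ on each of which any two velocities are within $\varepsilon$ in $L^1$. Fix such a $\mathcal K$, and put $A:=\{\bar x(a):\bar x\in\mathcal K\}$.

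Given $\eta>0$, the closed balls of radius at most one that the Claim provides for elements of $\mathcal K$ form a Vitali cover of $A$. Choose finitely many disjoint ones that cover $A$ up to measure $\eta$. Then, on all fine grids, each $\xi\in A$ outside a Borel set of measure at most $\eta(1+|A+\mathbb B|)$ starts a polygon whose velocity is within $\varepsilon$ of that of some element of $\mathcal K$. This velocity is within $2\varepsilon$ of that of every element of $\mathcal K$, in particular of those starting at $\xi$. Bounded compression at $t=a$ gives
$$\limsup_{|\Delta|\to0}\Pi^*\{\bar x\in\mathcal K:\ E_1(\bar x,\Delta)>2\varepsilon\}\le C_\Pi\,\eta\,(1+|A+\mathbb B|).$$
Let $\eta\to0$ and sum over the finitely many sets $\mathcal K$. This proves the theorem. △

**Remark 5.4 (exponents above the dimension).** For exponents $q>n$ no selections are needed. Let $F$ be bounded, nonempty-valued, and a.e. Hausdorff continuous in $t$ uniformly in $x$. Suppose that the functions $\operatorname{dist}(v;F(\cdot,t))$ are continuous, with weak gradients bounded by a single $g\in L^q(\mathbb R^n)$. Morrey's inequality gives (2.2) with $V=0$, $\omega(r)=r$ and $\kappa=C(\mathcal M(g^q))^{1/q}$. This asymmetric estimate was used for equations in [4]. The function $\kappa$ is in weak $L^q$, hence locally summable, so $\kappa(\bar x(\cdot))$ is summable for $\Pi$-a.e. $\bar x$. Theorem 3.1 then gives $E_p(\bar x,\Delta)\to0$ for $\Pi$-almost every solution. We do not know whether the selections in (S) can be dispensed with when $q\le n$.

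## 6 Failure of Approximation for Data of Bounded Variation

Sections 4 and 5 might suggest that ordinary bounded variation suffices in Theorem 5.2. It does not, even for autonomous equations in the plane.

**Theorem 6.1 (counterexample in $BV$).** *Let $T=[0,4]$, and let $\Delta_N$ be the uniform grid with $N$ steps. There are a bounded Borel field $f\in BV_{\rm loc}(\mathbb R^2;\mathbb R^2)$ and a random solution $\Pi$ of bounded compression for $\dot x=f(x)$ such that*
$$\Pi\{\bar x:\ E_1(\bar x,\Delta_N)\ge1\}\ge\tfrac1{32}\quad\text{for every }N\ge16.$$

**Proof.** Let $N\ge16$ and $h=4/N$. Call $\psi:\mathbb R\to[1,2]$ an *$N$-staircase* if it is continuous, equals $2$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and consists of finitely many linear pieces of slope $0$ or $-1/h$. The Euler map $\Phi(x)=x+h\psi(x)$ and all its iterates then have only the slopes $0$ and $1$.

Put $j=\lfloor3/h\rfloor$ and $l=\lceil1/(2h)\rceil$. We have $\Phi^l(-1)\ge0$ and $\Phi^j(-1)>1$. Hence
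$$\Phi^j(0)\le\Phi^{j+l}(-1)=\Phi^j(-1)+lh\le\Phi^j(-1)+\tfrac34.$$
Thus the flat pieces of $\Phi^j$ form a set $C_N\subset[-1,0]$ with $|C_N|\ge1/4$, and its image $A_N:=\Phi^j(C_N)$ is finite.

Every $N$-staircase is a uniform limit of $(N+1)$-staircases. Indeed, divide $[0,1]$ into short intervals and realize the drop on each by one steeper ramp followed by a flat piece. We may therefore choose successively $N$-staircases $\psi_N$, with associated sets $C_N$ and $A_N$, and numbers $\varepsilon_N>0$ such that
$$\sum_{N\ge16}(\#A_N)^2\varepsilon_N\le\frac1{256},\qquad\varepsilon_{N+1}\le\frac{\varepsilon_N}2,\qquad\|\psi_{N+1}-\psi_N\|_\infty\le\frac{\varepsilon_N}8.$$
The limit $\psi$ is continuous and nonincreasing, and $\|\psi-\psi_N\|_\infty\le\varepsilon_N/4$. The Euler map of $\psi_N$ is $1$-Lipschitz. Therefore $j$ Euler steps for $\psi$ take every point of $C_N$ to within $3\varepsilon_N/4$ of $A_N$.

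Let $Z$ be the union, over $N\ge16$, of the open squares of half-side $\varepsilon_N$ centered at the points of $A_N\times A_N$. Their perimeters have a finite sum. Hence the field
$$f(x_1,x_2):=(\psi(x_1),\psi(x_2))\,1_{\mathbb R^2\setminus Z}(x_1,x_2)$$
is bounded and belongs to $BV_{\rm loc}$. A polygon for $f$ on $\Delta_N$ that starts in $C_N\times C_N$ has a node in $Z$ at some time not exceeding $3$. It is therefore constant on $[3,4]$.

Now put $H(x):=\int_0^xds/\psi(s)$, so that $1/2\le H'\le1$. The flow of $(\psi(x_1),\psi(x_2))$ is given by $x_i(t)=H^{-1}(H(\xi_i)+t)$, and its Jacobian is at least $1/4$. For $\xi\in[-1,0]^2$, the quantity $H(x_1)-H(x_2)$ equals $(\xi_1-\xi_2)/2$ along the orbit. On a square of half-side $\varepsilon$ it ranges over an interval of length at most $4\varepsilon$. So the initial points in $[-1,0]^2$ whose orbits meet that square have measure at most $8\varepsilon$.

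Consequently the set $Q_0$ of points $\xi\in[-1,0]^2$ whose orbits avoid $Z$ has measure at least $31/32$. These orbits solve $\dot x=f(x)$ and have speed at least one. Let $\Pi$ be their law when $\xi$ is uniformly distributed on $Q_0$. It has bounded compression by the Jacobian bound. For $\xi\in Q_0\cap(C_N\times C_N)$, the velocity error on $[3,4]$ has integral at least one. This set of initial points has measure at least $1/16-1/32=1/32$. △

The divergence of this field has a singular part, so the field lies outside the class considered in [1].
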